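# DEGREES OF FREEDOM OF NONRECURSIVE NORMAL MODELS

Claude

*Autonomous unpublished manuscript*

This paper asks whether the degrees of freedom of a nonrecursive normal model can be read off its graph. We first consider simultaneous linear equations with uncorrelated errors and no latent variables. Computing their degrees of freedom, or deciding generic local identification, is shown to be equivalent in deterministic polynomial time to deciding whether a symbolic determinant vanishes. Deciding generic global identification is at least as hard. Without any complexity assumption, neither kind of identification is definable in fixed-point logic with counting, a language which can express reachability, matchings, maximum flows and linear programming. We then consider the larger model of all normal distributions with the Markov property of the graph. Computing its dimension is NP-hard. If each vertex carries a vector of length $k$, no algorithm approximates the upper limit of the dimension divided by $k^2$ to within a fixed additive error.

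**1. Introduction.** The conditional independence structure of linear systems with feedback is well understood. Spirtes (1995) and Koster (1996) proved that the normal solutions of a system with uncorrelated errors obey the Markov property of its path diagram, and Markov equivalence of directed diagrams can be decided in polynomial time [Richardson (1996) and Claassen and Mooij (2023)]. A diagram thus determines two models: the set $\mathscr P$ of normal distributions which solve the equations, and the set $\mathscr P^*\supseteq\mathscr P$ of normal distributions with its Markov property. The usual likelihood ratio test of either model requires its dimension. For a recursive diagram the models coincide, and the dimension is the number of vertices plus the number of arrows.

Our starting point is the first question in Koster (1996), Section 7, on the difference between $\mathscr P$ and $\mathscr P^*$. Koster exhibits a system whose graph implies no conditional independence, although its equations leave one degree of freedom to be tested. One would like a rule which finds such degrees of freedom in the graph, as separation finds the independencies. The rule would also tell when the parameters are locally identified. This is the problem of identification under covariance restrictions, which goes back to Koopmans, Rubin and Leipnik (1950).

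Rank conditions for that problem were developed by Hausman and Taylor (1983), Bekker and Pollock (1986) and Rubio-Ramírez, Waggoner and Zha (2010). The half-trek criterion of Foygel, Draisma and Drton (2012) is a sufficient graphical condition. Closest to our question, Améndola, Dettling, Drton, Onori and Wu (2020) proved that counting parameters gives $\dim\mathscr P$ if there is no reciprocal pair $\alpha\rightleftarrows\beta$. For tree-shaped diagrams with correlated errors, identification has been decided by polynomial identity testing [Gupta and Bläser (2024)], and a complete graphical criterion has recently been announced [arXiv:2612.49087]. Dörfler, van der Zander, Bläser and Liśkiewicz (2024) proved a hardness theorem, but it concerns a given covariance matrix and allows correlated errors. We know of no published lower bound for the generic problems with uncorrelated errors.

The article has two parts. The first (Sections 2 to 5) concerns $\mathscr P$, with all variables observed and all errors uncorrelated. From any square matrix of integer linear forms we construct a diagram which, like Koster's example, implies no conditional independence, and whose degrees of freedom equal the nullity of the matrix. Counting degrees of freedom is therefore exactly as hard as the symbolic determinant problem of Edmonds (1967). That problem is easy with random numbers, but a deterministic polynomial algorithm would imply long-sought lower bounds in complexity theory. We also prove unconditionally that no criterion expressible in fixed-point logic with counting is necessary and sufficient for generic identification, local or global.

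The second part (Section 6) concerns $\mathscr P^*$. Its dimension is NP-hard to compute, and for vector variables the rate at which the dimension grows is not computable. The last result uses the theorem MIP\* = RE of Ji, Natarajan, Vidick, Wright and Yuen (2020).

Section 2 expresses the degrees of freedom as the nullity of a linear system, and Section 3 encodes symbolic matrices in such systems. Section 4 contains the main result, Theorem 4.1. Section 5 treats counting criteria and Section 6 the Markov model. Section 7 lists some open problems.

**2. Path diagrams and stress equations.** A *graph* $G=(V,E)$ is directed and has no loops, unless stated otherwise. Reciprocal pairs are allowed, so these are Koster's reciprocal graphs without undirected edges. Put $n=|V|$ and let $\mathrm{cl}(\beta)$ consist of $\beta$ and its parents. A set is *anterior* if it contains the parents of its members. The *moral graph* $G^m$ joins two vertices if they lie in a common set $\mathrm{cl}(\beta)$. A distribution is *$G$-Markov* if its marginal on every anterior set $a$ has the global Markov property of the undirected graph $(G_a)^m$ [cf. Koster (1996), Theorem 3.4 and Remark 3.2].

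All normal distributions are nonsingular with mean zero. Let $\mathscr P^*(G)$ be the set of those which are $G$-Markov. Let $\mathscr P(G)$ be the set of distributions of solutions of

$$X=BX+\varepsilon,\qquad \varepsilon\sim N(0,\Psi),$$

where $\Psi$ is diagonal, $I-B$ is nonsingular and $b_{\beta\alpha}=0$ unless $\alpha\to\beta$. Vertices without parents are exogenous. This covers Koster's assumptions SE-1 to SE-6, since a block of freely correlated exogenous variables can be replaced by a complete acyclic graph.

Both models are semialgebraic sets of covariance matrices, and dimension is meant in that sense. Define

$$\mathrm{df}(G)=\binom{n+1}{2}-\dim\mathscr P(G),\qquad \delta(G)=n+|E|-\dim\mathscr P(G).$$

We call $G$ *locally identified* if $\delta(G)=0$, that is, if almost every parameter point is isolated among those with the same distribution. It is *globally identified* if almost every parameter point is the only one with its distribution.

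Put $Q=\Psi^{-1/2}(I-B)$, so that the inverse covariance matrix is $K=Q'Q$. We use $Q$ as the parameter. It ranges over the nonsingular matrices with positive diagonal whose row $i$ is supported on $\mathrm{cl}(i)$.

The linear systems below are homogeneous, and their coefficients are rational functions of indeterminates. The *nullity* of a system is the dimension of its solution space over the field of rational functions or, equivalently, at almost all real values of the indeterminates. Two systems are *similar* if they have the same nullity and the same difference between the numbers of equations and unknowns.

A *pattern* on a finite set $W$ is a finite family $(F_i)_{i\in I}$ of subsets of $W$. Its *stress equations* are

$$\sum_{\beta\in F_i}q_{i\beta}\,\omega_{\alpha\beta}=0,\qquad i\in I,\ \alpha\in F_i.\tag{2.1}$$

Here the $q_{i\beta}$ are distinct indeterminates and the unknown $\omega$ is a symmetric matrix. We call (2.1) the equation $(i,\alpha)$. The name, and the duality in the next lemma, come from rigidity theory and matrix completion [cf. Singer and Cucuringu (2010)].

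LEMMA 2.1. *The stress equations of the pattern $(\mathrm{cl}(i))_{i\in V}$ have nullity $\mathrm{df}(G)$. They form a square system if and only if $|E|=\binom n2$.*

PROOF. The dimension of $\mathscr P(G)$ is the generic rank of the differential of $Q\mapsto Q'Q$. A symmetric matrix $\omega$ is orthogonal to the range of the differential if and only if all partial derivatives of $\mathrm{tr}(\omega Q'Q)$ vanish. The derivative with respect to $q_{i\alpha}$ is twice the left side of (2.1). There are $n+|E|$ equations. □

EXAMPLE 1. Koster's system has the arrows $1\rightleftarrows2$, $3\to1$, $4\to2$ and $3\to4$. Its pattern is $\{1,2,3\}$, $\{1,2,4\}$, $\{3\}$, $\{3,4\}$. The last two sets force $\omega_{33}=\omega_{34}=\omega_{44}=0$. The first two determine $\omega_{13},\omega_{23},\omega_{14},\omega_{24}$ and put two independent conditions on $\omega_{11},\omega_{12},\omega_{22}$. Hence $\mathrm{df}(G)=1$.

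LEMMA 2.2. *Suppose that $r$ equations and $r$ unknowns of a linear system form a nonsingular block. Suppose also that these equations contain no other unknowns, or that these unknowns occur in no other equations. Then deleting these equations and unknowns gives a similar system.*

PROOF. In both cases the coefficient matrix is block triangular. □

A block is nonsingular as soon as it is so at one value of the indeterminates. The choice $Q=I$ below is the one used by Améndola, Dettling, Drton, Onori and Wu (2020).

The pattern of a graph has only one set for each point. We first show that feedback removes this limitation. A *tournament* is an orientation of all pairs of distinct elements of a set. Until Section 5, all tournaments may be taken to be linear orders.

LEMMA 2.3. *Let $(F_i)$ be a pattern on $W$ indexed by a disjoint union $W\cup J$, with $\alpha\in F_\alpha$ for all $\alpha\in W$. Let $G$ have vertex set $W\cup J$ and the following arrows:*

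(i) *$\alpha\to i$ whenever $\alpha\in F_i$ and $\alpha\ne i$;*

(ii) *$j\to\alpha$ for all $j\in J$ and $\alpha\in W$;*

(iii) *the arrows of a tournament on $J$.*

*Then the stress equations of $G$ are similar to those of $(F_i)$.*

PROOF. Consider the equations $(i,j)$ of $G$ with $j\in J$. They contain only unknowns with an index in $J$. By (ii) and (iii), the map $(i,j)\mapsto\omega_{ij}$ is a bijection from these equations to these unknowns. At $Q=I$, equation $(i,j)$ reads $\omega_{ij}=0$, so Lemma 2.2 applies. Since $\mathrm{cl}(i)\cap W=F_i$, what remains is (2.1). □

Next we force prescribed unknowns to vanish without creating redundant equations. Let $\Lambda$ be a set of two-element subsets. To *restrict* stress equations to $\Lambda$ means to set all other unknowns, including the diagonal ones, equal to zero.

LEMMA 2.4. *Let $(F_i)_{i\in I}$ be a pattern on $U=U_0\times T$. Suppose that no pair in $\Lambda$ lies within a fibre $\{u\}\times T$. By adding points, and $|U|+3|T|\binom{|U_0|}{2}$ sets, one obtains a pattern as in Lemma 2.3 whose stress equations are similar to those of $(F_i)_{i\in I}$ restricted to $\Lambda$. The added sets contain no pair in $\Lambda$ and cover every other pair of points.*

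PROOF. Choose a tournament $\prec$ on $U_0$. A *star* is a pair $\sigma=(\alpha,u')$ with $\alpha=(u,l)\in U$ and $u'\prec u$. Let $L_\sigma$ consist of the points $\beta$ in the fibre of $u'$ for which $\{\alpha,\beta\}\notin\Lambda$. Take two new points $\sigma_1,\sigma_2$ and add the set

$$F_\sigma=L_\sigma\cup\{\alpha,\sigma_1,\sigma_2\}.$$

*Assign* to $\sigma$ the pairs $\{\alpha,\beta\}$, $\beta\in L_\sigma$, and the three pairs in $\{\alpha,\sigma_1,\sigma_2\}$. No pair is assigned twice.

Let $N$ be the set of new points and put $W=U\cup N$. A pair of distinct points which is neither assigned nor in $\Lambda$ lies within a fibre, lies within $N$, or joins $N$ to $U$. Orient the pairs of the first two kinds by tournaments, and those of the third kind toward $U$. For each $\alpha\in W$, add the set $F_\alpha$ consisting of $\alpha$ and all $\beta$ for which $\{\beta,\alpha\}$ is oriented toward $\alpha$. Let $J$ consist of $I$ and the stars.

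Each $F_\alpha$ lies in the union of $N$ and one fibre, so it contains no pair in $\Lambda$. Neither does $F_\sigma$, by the definition of $L_\sigma$. Thus the added equations contain only unknowns outside $\Lambda$. They are also equal in number to those unknowns. Indeed, the equations of the sets $F_\alpha$ correspond to the diagonal entries and the oriented pairs, and $|F_\sigma|$ pairs are assigned to $\sigma$.

To see that this block is nonsingular, let the coefficients of $F_\alpha$ be 1 at $\alpha$ and 0 elsewhere, and let all coefficients of $F_\sigma$ be 1. The sets $F_\alpha$ force the diagonal and oriented unknowns to vanish. For a star $\sigma=(\alpha,u')$ and $\beta\in L_\sigma$, equation $(\sigma,\beta)$ then reads $\omega_{\alpha\beta}=0$. The three remaining equations of the star become

$$\omega_{\alpha\sigma_1}+\omega_{\alpha\sigma_2}=\omega_{\alpha\sigma_1}+\omega_{\sigma_1\sigma_2}=\omega_{\alpha\sigma_2}+\omega_{\sigma_1\sigma_2}=0,\tag{2.2}$$

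and have only the zero solution. Now apply Lemma 2.2. □

**3. Symbolic systems and arrays.** A *symbolic system* is a square linear system in unknowns $\xi_y$, in which the left side of each equation $e$ is a sum of *terms* $\pm x_c\xi_y$. The $x_c$ are indeterminates, and each may occur any number of times. We assume that there is at least one equation and one indeterminate. The *size* of the system is the total number of equations, indeterminates and terms.

A square matrix of affine forms with integer coefficients can be converted in polynomial time into a symbolic system of the same nullity. First add unknowns defined by repeated doubling, $\xi'=\xi+\xi$, and use them to write out the coefficients in binary. Then multiply all constant coefficients by a new indeterminate $x_0$. This replaces the coefficient matrix $M(x)$ by $x_0M(x/x_0)$, which has the same rank. So *symbolic determinant identity testing* (SDIT) is the problem of deciding whether a symbolic system has positive nullity.

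LEMMA 3.1. *A symbolic system of size $m$ is similar to one of size $O(m)$ in which all signs are positive and no indeterminate occurs twice in the same equation.*

PROOF. For each term $\pm x_c\xi_y$, take a new indeterminate $x'$ and a new unknown $\xi'$, and add the equation $x'\xi'+x_c\xi_y=0$. If the term is negative, replace it by $x'\xi'$. If it is positive, add in the same way $x''\xi''+x'\xi'=0$ and replace it by $x''\xi''$. Eliminating the new unknowns restores the original system. □

An *array* has disjoint sets of rows and columns, a set of *cells* $\{\text{row},\text{column}\}$ and a list of *rules* $(a_i,b_i)$. In a rule, one of $a_i,b_i$ is a set of rows and the other is a set of columns. There is one unknown for each cell, and the equations are

$$\sum_{\beta\in b_i}q_{i\beta}\,\omega_{\alpha\beta}=0,\qquad \alpha\in a_i,\tag{3.1}$$

where $\omega_{\alpha\beta}=0$ if $\{\alpha,\beta\}$ is not a cell. Different rules have different indeterminates.

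A rule with $|b_i|=2$ copies a value from one cell to another, but multiplies it by an indeterminate factor. The point of the next construction is that the unwanted factors cancel.

LEMMA 3.2. *A symbolic system of size $m$ is similar to the system of an array with $O(m)$ rows, columns and rules. Every cell of this array occurs in an equation, and every row and column belongs to some $b_i$.*

PROOF. Apply Lemma 3.1 and write the term $x_c\xi_y$ of equation $e$ as $o=(e,c,y)$. The rows are the labels $e$, the labels $y$ and an extra row $*$. The columns are the labels $c$, the terms $o$ and an extra column $\circ$.

The cells are all pairs $y\circ$ and $yc$, together with the four pairs $yo$, $*o$, $eo$ and $ec$ for each term $o=(e,c,y)$. Different terms give different cells $ec$, because no indeterminate is repeated within an equation. The rules are as follows. Each $\rho$ is minus the ratio of the two indeterminates of its rule.

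| Rule | $b_i$ | $a_i$ | Equations |
|---|---|---|---|
| one for each $c$ | $\{\circ,c\}$ | all $y$ | $\omega_{yc}=\rho_c\,\omega_{y\circ}$ |
| one for each $o=(e,c,y)$ | $\{c,o\}$ | $\{y,e\}$ | $\omega_{yo}=\rho_o\,\omega_{yc}$ and $\omega_{eo}=\rho_o\,\omega_{ec}$ |
| one for each row $r\neq *$ | $\{*,r\}$ | the terms containing $r$ | $\omega_{*o}=\rho_r\,\omega_{ro}$ |
| one final rule | all $c$ | all $e$ | $\sum_c q_c\,\omega_{ec}=0$ |

The first three lines give one equation for each cell other than the cells $y\circ$, and they determine these other unknowns from the $\omega_{y\circ}$. For $o=(e,c,y)$, following the cells $y\circ$, $yc$, $yo$, $*o$, $eo$, $ec$ gives

$$\omega_{ec}=\rho_o^{-1}\rho_e^{-1}\rho_y\,\rho_o\,\rho_c\,\omega_{y\circ}=\rho_e^{-1}\rho_c\,\rho_y\,\omega_{y\circ}.$$

The final rule therefore says, for each $e$, that

$$\sum_{o=(e,c,y)}(q_c\rho_c)(\rho_y\,\omega_{y\circ})=0.$$

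The elements $q_c\rho_c$ are algebraically independent. So this is the given system, with $x_c=q_c\rho_c$ and $\xi_y=\rho_y\omega_{y\circ}$. □

Let $|T|=t$. The *$t$-fold array* has rows and columns $(\alpha,l)$, $l\in T$. Its cells are all pairs $\{(\alpha,l),(\beta,l')\}$ for which $\{\alpha,\beta\}$ is a cell. Its rules are $(a_i\times T,\ b_i\times\{l\})$, one for each $i$ and each $l\in T$.

LEMMA 3.3. *If the system of an array is square with nullity $s$, then the system of the $t$-fold array is square with nullity $t^2s$.*

PROOF. Each equation involves one copy $l$ of the rows and one copy $l'$ of the columns. The system thus splits into $t^2$ systems with disjoint unknowns. Each is the original system with its indeterminates renamed. □

LEMMA 3.4. *Given an array, take three new points $i_1,i_2,i_3$ for each rule and put $F_i=a_i\cup b_i\cup\{i_1,i_2,i_3\}$. Let $\Lambda$ consist of the cells, the pairs $\{i_1,\beta\}$ with $\beta\in b_i$, and the pairs within each $\{i_1,i_2,i_3\}$. Then the stress equations of $(F_i)$ restricted to $\Lambda$ are similar to* (3.1).

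PROOF. The $|b_i|+3$ new unknowns of rule $i$ occur only in the $|b_i|+3$ equations $(i,\alpha)$ with $\alpha\notin a_i$. To test this block, put all cell unknowns equal to 0 and all coefficients equal to 1. For $\beta\in b_i$, equation $(i,\beta)$ reads $\omega_{i_1\beta}=0$. The other three equations then have the form (2.2). So the block is nonsingular, and Lemma 2.2 removes it. The equations $(i,\alpha)$ with $\alpha\in a_i$ are exactly (3.1). □

**4. Degrees of freedom of a simultaneous equations system.** We can now state the main result.

THEOREM 4.1. *From a symbolic system $S$ of size $m$ and an integer $t\ge1$ one can construct, in time polynomial in $m$ and $t$, a graph $G=G(S,t)$ with the following properties.*

(i) *$G$ has $n=tn_0$ vertices, where $n_0=O(m^2)$ does not depend on $t$, and exactly $\binom n2$ arrows.*

(ii) *$G$ implies no conditional independence, so $\mathscr P^*(G)$ contains all normal distributions.*

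(iii) *$\mathrm{df}(G)=\delta(G)=t^2s$, where $s$ is the nullity of $S$.*

PROOF. Form the array of Lemma 3.2, take its $t$-fold array and apply Lemma 3.4. The points of the resulting pattern form a set $U_0\times T$. Here $U_0$ consists of the rows and columns of the first array and three points for each of its rules, so $|U_0|=O(m)$. No pair in $\Lambda$ lies within a fibre. We may therefore apply Lemma 2.4 and then Lemma 2.3, which gives $G$.

The vertices of $G$ correspond to the sets of the final pattern, and their number is as stated. By the lemmas, the stress equations of $G$ are square with nullity $t^2s$. Lemma 2.1 now gives the number of arrows and (iii).

It remains to prove (ii). Every pair in $\Lambda$ lies in a set of Lemma 3.4, because every cell occurs in an equation. Every other pair in $W$ lies in a set added in Lemma 2.4. Also $\mathrm{cl}(\alpha)\supseteq J\cup\{\alpha\}$ for $\alpha\in W$. Hence $G^m$ is complete.

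Every point of $W$ belongs to the set of some rule or star, and so has a child in $J$. Every $j\in J$ has a parent in $W$ and has all of $W$ among its children. Thus $V$ is the only nonempty anterior set, and (ii) follows. □

REMARK 4.1. The restrictions counted in (iii) can be written down. In the notation of Lemma 3.4, $K_{i_1\beta}=q_{ii_1}q_{i\beta}$ for $\beta\in b_i$. So the coefficients of each rule are, up to a common factor, entries of $K$. Every solution $\omega$ of the array then satisfies

$$\sum_{\text{cells}}\omega_{\alpha\beta}K_{\alpha\beta}=\sum_i\sum_{\alpha\in a_i}q_{i\alpha}\sum_{\beta\in b_i}q_{i\beta}\,\omega_{\alpha\beta}=0.$$

To treat global identification, let $G^+$ be obtained from $G$ by adding, for each $\alpha\in V$, an exogenous vertex whose set of children is $V\setminus\{\alpha\}$.

LEMMA 4.2. *For every graph, $\delta(G^+)\ge\delta(G)-n$. If $\delta(G)=0$, then $G^+$ is globally identified.*

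PROOF. The parameter of $G^+$ and its inverse covariance matrix are

$$\begin{bmatrix}Q&C\\0&\Delta\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}Q'Q&Q'C\\C'Q&C'C+\Delta^2\end{bmatrix},$$

where $\Delta$ is positive and diagonal, and $C$ is any square matrix with zero diagonal.

The kernel of the differential for $G$ consists of the matrices $AQ$ which have the required zeros and for which $A'=-A$. If also $\mathrm{diag}(AC)=0$, then $(AQ,AC,0)$ lies in the kernel for $G^+$. These are $n$ linear conditions, which proves the inequality.

Suppose $\delta(G)=0$. The points where the differential is not injective form a set of dimension less than $n+|E|$. The image of this set also has dimension less than $n+|E|$. Elsewhere $Q\mapsto Q'Q$ is an immersion, so the inverse image of that image is a null set. For $Q$ outside this null set, the fibre through $Q$ is discrete and semialgebraic, hence finite.

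Fix such a $Q$. Any parameter point with the same distribution as $(Q,C,\Delta)$ has the form $(OQ,OC,\Delta)$, where $O$ belongs to a finite set of orthogonal matrices depending only on $Q$. If $O\ne I$, then $O$ is not diagonal, since $Q$ and $OQ$ have positive diagonals. Hence $\mathrm{diag}(OC)\ne0$ for almost all $C$, and $OC$ is then not an admissible parameter. Fubini's theorem completes the proof. □

COROLLARY 4.3. *Each of the following problems reduces to each of the others in deterministic polynomial time:*

(i) *SDIT;*

(ii) *computing $\mathrm{df}(G)$;*

(iii) *computing $\mathrm{df}(G)$ to within $n^{2-\epsilon}$, for a fixed $\epsilon>0$;*

(iv) *deciding whether $G$ is locally identified;*

(v) *deciding whether $\dim\mathscr P(G)=\dim\mathscr P^*(G)$, for graphs which imply no conditional independence.*

*Moreover, SDIT reduces to distinguishing globally identified graphs from graphs which are not even locally identified.*

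PROOF. Problems (iii) to (v) reduce to (ii). By Lemma 2.1, (ii) asks for the rank of a symbolic matrix, which we make square by adding zeros. A square matrix has nullity at most $r$ if and only if it becomes nonsingular when bordered by $r$ rows and columns of new indeterminates. So (ii) reduces to (i).

Theorem 4.1 with $t=1$ reduces (i) to (iv) and to (v). It reduces (i) to (iii) if $t^\epsilon>2n_0^2$, for then $t^2>2n^{2-\epsilon}$.

Finally, take $t=n_0+1$, so that $t^2>n$. By Lemma 4.2, $G(S,t)^+$ is globally identified if $s=0$ and is not locally identified if $s>0$. □

Kabanets and Impagliazzo (2004) proved that, if the vanishing of a symbolic determinant can be verified in nondeterministic polynomial time, then either NEXP has no Boolean circuits of polynomial size or the permanent has no arithmetic formulas of polynomial size. This gives the following.

COROLLARY 4.4. *Suppose that the graphs which are not locally identified are exactly those possessing an obstruction of polynomial size that can be checked in deterministic polynomial time. Then one of the two lower bounds just stated holds. The same is true with "globally" in place of "locally."*

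A set of equations violating an efficiently computable counting inequality would be such an obstruction. The lower bounds are believed to be true, so the corollary is a barrier to finding a criterion and not a proof that none exists. For a wide class of criteria, the next section gives such a proof.

**5. Identification criteria based on counting.** *Fixed-point logic with counting* (FPC) extends first-order statements about a graph by counting, by arithmetic on the counts and by iterating a definition until it stabilizes. It cannot refer to a numbering of the vertices. It can express reachability, and also the optimal values of matching, flow and linear programming problems [Anderson, Dawar and Holm (2015)]. It therefore contains, for example, the half-trek criterion, which iterates a maximum flow computation.

Write $\mathfrak A\equiv_k\mathfrak B$ if two finite relational structures satisfy the same first-order sentences with $k$ variables and counting quantifiers. We use three standard facts [Hella (1996), Otto (1997) and Atserias, Bulatov and Dawar (2009)].

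1. Every property definable in FPC is invariant under $\equiv_k$ for some $k$.
2. For structures of equal size, $\mathfrak A\equiv_k\mathfrak B$ if the second player can play the following game forever. There are $k$ pairs of pebbles. In each round the first player lifts a pair, the second chooses a bijection $f$ between the structures, and the first places the pair on some $a$ and $f(a)$. The pebbled pairs must always form a partial isomorphism.
3. Consider a *first-order interpretation*. This is a construction whose elements are named by finitely many tags and tuples of bounded length, and whose elements and relations are defined by fixed first-order formulas. There is a constant $c$ such that it sends $\equiv_{ck}$-equivalent structures to $\equiv_k$-equivalent structures.

THEOREM 5.1. *For every $k$ there are graphs $G_0\equiv_kG_1$ with $O(k^8)$ vertices such that $G_1$ is globally identified and $G_0$ is not locally identified. Hence no property definable in FPC is both necessary for global identification and sufficient for local identification. In particular, neither kind of identification, nor the function $\mathrm{df}$, is definable in FPC.*

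The proof uses the twisting idea of Cai, Fürer and Immerman (1992). Like Grohe and Neuen (2024), we work modulo 3, so that the symmetries preserve a tournament.

PROOF. 1. *The construction is an interpretation.* Regard a symbolic system, together with the set $T$, as a structure. Its elements are the equations, unknowns, indeterminates, terms and members of $T$. Its relations give the sort of each element, the sign, equation, unknown and indeterminate of each term, and a tournament on all elements.

Every object created in Sections 2 to 4 is named by a tag and a tuple of bounded length. Each incidence between these objects was specified by a first-order condition. The required tournaments are obtained by comparing first the tags and then the first entries in which two names differ. So the passage to $G(S,t)^+$ is a first-order interpretation.

Let $c$ be its constant in fact 3. It suffices to find two systems of size $O(k^2)$, with nullities 1 and 0, whose structures are $\equiv_{ck}$-equivalent for every $T$. We then take $t=O(k^4)$ larger than both values of $n_0$ and apply Theorem 4.1 and Lemma 4.2.

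2. *The systems.* Let $h=ck+2$. Consider the torus grid $\mathbb Z_h^2$, with edges directed upward and to the right, and number its nodes $1,\dots,h^2$. At a node $v$, let $g_1,g_2$ be the outgoing and $g_3,g_4$ the incoming edges. Take indeterminates $x_{g,i}$ for all edges $g$ and all $i\in\mathbb Z_3$. For $\mathbf i\in\mathbb Z_3^4$ put $\langle\mathbf i\rangle=i_1+i_2-i_3-i_4$.

Given $\lambda_v\in\mathbb Z_3$ for each node, let $S_\lambda$ have the following equations, for all nodes $v$, all $s\in\mathbb Z_3$ and all $\mathbf i$:

$$\eta^1_{v,s,\mathbf i}=x_{g_1,i_1}\,\xi_{v-1,\ s-\lambda_v-\langle\mathbf i\rangle},\qquad \eta^j_{v,s,\mathbf i}=x_{g_j,i_j}\,\eta^{j-1}_{v,s,\mathbf i}\quad(j=2,3,4),$$

$$\xi_{v,s}=\sum_{\mathbf i}\eta^4_{v,s,\mathbf i}.$$

Add the three equations $\xi_{0,1}=0$, $\xi_{0,2}=0$ and $\xi_{h^2,1}=\xi_{h^2,2}$. Constant coefficients are homogenized as in Section 3, which does not affect the nullity.

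The equations other than the last determine all unknowns from $\xi_{0,0}$, one at a time, so the system is square. Let $\zeta$ be a primitive cube root of unity and give real values to the $x_{g,i}$ and to $\xi_{0,0}$. Put $z_g=\sum_ix_{g,i}\zeta^i$ and $\Xi_v=\sum_s\xi_{v,s}\zeta^s$. Then

$$\Xi_v=\zeta^{\lambda_v}z_{g_1}z_{g_2}\bar z_{g_3}\bar z_{g_4}\,\Xi_{v-1},\qquad\text{so}\qquad \Xi_{h^2}=\zeta^{\sum_v\lambda_v}\,\xi_{0,0}\prod_g|z_g|^2.$$

The last equation says that $\Xi_{h^2}$ is real. Hence $S_\lambda$ has nullity 1 if $\sum_v\lambda_v=0$, and nullity 0 otherwise.

3. *Their symmetries.* The structures $\mathfrak S_\lambda$ of these systems have a common set of elements. Give each unknown $\eta^j_{v,s,\mathbf i}$, its defining equation and the terms of that equation the *home* $v$. Give the same home to the terms of the sum $\sum_{\mathbf i}\eta^4_{v,s,\mathbf i}$. The home of $x_{g,i}$ is the tail of $g$. Other elements have no home. The value $\lambda_v$ affects only relations involving an element with home $v$.

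Let $\Gamma$ be the group of functions $\gamma$ from the edges to $\mathbb Z_3$. It acts by adding $\gamma_g$ to every index which belongs to the edge $g$. The action preserves homes and fixes the elements without a home. An element with home $v$ is fixed if $\gamma$ vanishes on the four edges at $v$.

Since $|\Gamma|$ is odd, no member of $\Gamma$ exchanges two elements. So no orbit of ordered pairs of distinct elements is its own reverse. Choosing one orbit from each reversed couple gives a $\Gamma$-invariant tournament, which we use in every $\mathfrak S_\lambda$. Put

$$(\partial\gamma)_v=\gamma_{g_1}+\gamma_{g_2}-\gamma_{g_3}-\gamma_{g_4}.$$

The equations show that $\gamma$ is an isomorphism from $\mathfrak S_\lambda$ to $\mathfrak S_{\lambda-\partial\gamma}$.

4. *The game.* Let $\mu$ be the indicator of one node, and play on $\mathfrak S_0$ and $\mathfrak S_\mu$ with $ck$ pairs of pebbles. The second player maintains some $\gamma\in\Gamma$ and a node $r$ such that:

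- every pebbled pair has the form $(a,\gamma a)$;
- $\mu+\partial\gamma$ is the indicator of $r$;
- the horizontal line through $r$ contains no home of a pebbled element.

By step 3, the pebbled pairs then form a partial isomorphism. Initially $\gamma=0$.

After a pair is lifted, fewer than $ck$ nodes are homes of pebbled elements. Call them occupied. For each node $v$, choose a path from $r$ along its horizontal line to an unoccupied vertical line, and then along that line to a node $r_v$ whose horizontal line contains neither $v$ nor an occupied node. This is possible because $h>ck$. Changing $\gamma$ by $\pm1$ on the edges of the path gives $\gamma^v$ such that $\mu+\partial\gamma^v$ is the indicator of $r_v$. No edge of the path meets an occupied node, so $\gamma^v$ and $\gamma$ agree on the pebbled elements.

The second player puts $f(a)=\gamma^va$ if $a$ has home $v$, and $f(a)=a$ if $a$ has no home. This is a bijection, since homes are preserved. If the new pebble has home $v$, the three conditions hold for $(\gamma^v,r_v)$. If it has no home, they still hold for $(\gamma,r)$. Thus $\mathfrak S_0\equiv_{ck}\mathfrak S_\mu$.

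This proves the first assertion. The others follow from fact 1, since $n$, $|E|$ and $\mathrm{df}(G)$ determine $\delta(G)$. □

**6. The dimension of a reciprocal graph model.** We turn to $\mathscr P^*$. Let each vertex carry a vector in $\mathbb R^k$, and let $\mathscr P_k^*(G)$ be the set of $G$-Markov normal distributions of these vectors. Thus $\mathscr P_1^*=\mathscr P^*$. For an acyclic graph,

$$\dim\mathscr P_k^*(G)=n\binom{k+1}2+|E|k^2.$$

A single block of mutually dependent variables suffices to rule out any formula of this kind.

LEMMA 6.1. *Let $G$ consist of $d\geq1$ endogenous vertices, joined by all possible arrows, and $q$ exogenous vertices, each with at least one child. Let $\mathcal Z$ be the set of tuples of $dk\times k$ matrices $Z_\alpha$, indexed by the exogenous vertices, such that $Z_\alpha'Z_\beta=0$ whenever $\alpha$ and $\beta$ have no common child. Then*

$$\dim\mathscr P_k^*(G)=q\binom{k+1}2+\binom{dk+1}2+\dim\mathcal Z.$$

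PROOF. Write $X$ and $Y$ for the exogenous and endogenous vectors. Normal distributions correspond bijectively and semialgebraically to triples $(\Phi,\Omega,Z)$, through

$$X\sim N(0,\Phi),\qquad Y\mid X\sim N(\Omega^{1/2}ZX,\Omega).$$

The anterior sets are $V$ and the sets of exogenous vertices. The latter require exactly that $\Phi$ be block diagonal. The only edges missing from $G^m$ join exogenous vertices without a common child. So $V$ requires that the corresponding blocks of $K_{XX}=\Phi^{-1}+Z'Z$ vanish. □

For $k=1$, $\mathcal Z$ is a variety of orthogonal representations, as studied by Lovász, Saks and Schrijver (1989).

EXAMPLE 2. Let $k=1$ and $Y_1\rightleftarrows Y_2$. Let $X_1,X_2,X_3$ point to $Y_1$ and let $X_4$ point to $Y_2$. Then $\mathcal Z$ consists of four vectors in the plane, the last orthogonal to the other three. The part where $Z_4\ne0$ has dimension 5, and the part where $Z_4=0$ has dimension 6. So $\dim\mathscr P^*=13$, while the equations have 12 parameters. Outside a set of dimension 12, the members of $\mathscr P^*$ make $X_4$ independent of all other variables, although the graph does not imply this.

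Let $H$ be an undirected graph on $\{1,\dots,m\}$. Define $\pi_H(D)$ as the maximum of $\sum_i\dim L_i$ over subspaces $L_i\subseteq\mathbb R^D$ with $L_i\perp L_j$ for all edges $\{i,j\}$. This is a version in fixed dimension of the projective packing number [cf. Mančinska, Roberson and Varvitsiotis (2016)].

For an integer $w\ge1$, define a graph $G_{H,w}$ as in Lemma 6.1. Its endogenous vertices are the subsets of $\{1,\dots,m\}$ which have at most two elements and are not edges of $H$. Let $d$ be their number. For each $i$ there are $w$ exogenous vertices, whose children are the endogenous vertices containing $i$.

LEMMA 6.2. *For all $k$ and $w$,*

$$0\le\dim\mathscr P_k^*(G_{H,w})-mw\binom{k+1}2-wk\,\pi_H(dk)\le(m+1)d^2k^2.$$

PROOF. Exogenous vertices belonging to $i$ and $j$ have no common child if and only if $\{i,j\}$ is an edge. Put the $w$ matrices belonging to $i$ side by side. Then $\mathcal Z$ consists of $m$ matrices of order $dk\times wk$ whose column spaces are orthogonal along the edges of $H$.

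Choosing the columns freely in a maximizing family of subspaces shows that $\dim\mathcal Z\ge wk\,\pi_H(dk)$. Conversely, a nonempty part of $\mathcal Z$ with given ranks $r_1,\dots,r_m$ has dimension at most

$$\sum_ir_i(wk+dk)\le wk\,\pi_H(dk)+md^2k^2.$$

Now use Lemma 6.1 and $\binom{dk+1}2\le d^2k^2$. □

THEOREM 6.3. *Computing $\dim\mathscr P^*(G)$ for a directed graph $G$ is NP-hard.*

PROOF. If $k=1$ and $w>(m+1)d^2$, Lemma 6.2 gives

$$\pi_H(d)=\big\lfloor\dim\mathscr P^*(G_{H,w})/w\big\rfloor-m.$$

We reduce 3-satisfiability to computing this number. The device of forcing projections to commute is familiar from Ji (2013).

Take a formula in $p\ge3$ variables. The vertices of $H$ are the pairs $(\tau,a)$, where $\tau$ is a set of three variables and $a$ is an assignment on $\tau$ satisfying all clauses whose variables lie in $\tau$. Two vertices are adjacent if they disagree on a variable. The vertices with a given $\tau$ are pairwise adjacent, so $\pi_H(d)\le d\binom p3$. A satisfying assignment attains the bound: give its restrictions the whole space, and all other vertices the zero space.

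Suppose conversely that the bound is attained. Then, for each $\tau$, the spaces $L_{\tau,a}$ form an orthogonal decomposition of $\mathbb R^d$. For a variable $x$, let $P_x$ be the orthogonal projection on the span of all $L_{\tau,a}$ with $x\in\tau$ and $a(x)=1$. Whenever $x\in\tau$, it acts on $L_{\tau,a}$ as the scalar $a(x)$.

Any two variables lie in a common $\tau$, so the $P_x$ commute. Take a common eigenvector, with eigenvalues $b(x)$. For each $\tau$ it has a nonzero component in some $L_{\tau,a}$, and then $b$ agrees with $a$ on $\tau$. So $b$ satisfies the formula. □

For the last theorem we need the following notions. A *game* consists of finite sets $\mathcal Q$ of questions and $\mathcal A$ of answers, a rational probability distribution $\nu$ on $\mathcal Q^2$, and a set $R\subseteq\mathcal Q^2\times\mathcal A^2$ of rejected outcomes. A *strategy* of dimension $r$ gives, for each question $s$, orthogonal projections $P_{sa}$ on $\mathbb C^r$ with $\sum_aP_{sa}=I$. Its *loss* is

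$$\frac1r\sum_{(s,s',a,a')\in R}\nu(s,s')\,\mathrm{tr}(P_{sa}P_{s'a'}).$$

We use the theorem of Ji, Natarajan, Vidick, Wright and Yuen (2020) in its synchronous form [see also Bowen, Chapman and Vidick (2025)]: *from a Turing machine one can compute a game which has a strategy with loss $0$ if the machine halts, and in which every strategy has loss at least $1/2$ if it does not.*

THEOREM 6.4. *Let $c$ be a positive integer. No algorithm returns, for every directed graph $G$, a rational number within distance $c$ of*

$$\ell(G)=\limsup_{k\to\infty}\,k^{-2}\dim\mathscr P_k^*(G).$$

PROOF. Given a Turing machine, take its game and discard from $R$ the outcomes with $\nu(s,s')=0$. Form the graph $H$ of the game, as in Mančinska, Roberson and Varvitsiotis (2016). Its vertices are the pairs $(s,a)$ with $(s,s,a,a)\notin R$. Two distinct vertices are adjacent if they have the same question or if, in some order, they form a rejected outcome. Clearly $\pi_H(D)\le|\mathcal Q|D$.

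Suppose the machine halts. In a strategy with loss 0, the omitted pairs have zero projections, and adjacent vertices have orthogonal ranges. Regard $\mathbb C^r$ as $\mathbb R^{2r}$ and take direct sums. This gives $\pi_H(D)\ge|\mathcal Q|(D-2r)$, so $\pi_H(D)/D\to|\mathcal Q|$.

Suppose it does not halt. Take subspaces attaining $\pi_H(D)$, complexify them, and give the omitted pairs the zero space. For each $s$, let $\epsilon_sD$ be the dimension of the orthogonal complement of $\bigoplus_aL_{s,a}$. Add this complement to the space of an arbitrary answer. The result is a strategy.

The original subspaces contribute nothing to its loss, so the loss at a pair $(s,s')$ is at most $\epsilon_s+\epsilon_{s'}$. Hence $1/2\le2\sum_s\epsilon_s$, which means that

$$\pi_H(D)\le\big(|\mathcal Q|-\tfrac14\big)D\qquad\text{for all }D.$$

Choose $w$ with $wd/4>(m+1)d^2+2c$, and put $\theta=mw/2+wd|\mathcal Q|$. By Lemma 6.2, $\ell(G_{H,w})\ge\theta$ if the machine halts, and $\ell(G_{H,w})<\theta-2c$ otherwise. Comparing the output of the supposed algorithm with $\theta-c$ would decide the halting problem. □

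**7. Some open problems.** The degrees of freedom of a simultaneous equations system can still be found in practice, with small error probability, by substituting random integers in (2.1). Corollary 4.3 shows that removing the randomness from this procedure is as hard as removing it for all symbolic determinants. Theorem 5.1 does not exclude a deterministic algorithm which uses a numbering of the vertices.

The graphs of Theorem 4.1 are dense and have many reciprocal pairs. We do not know whether there is a graphical formula for $\mathrm{df}(G)$ when the number of parents of each vertex, or the number of reciprocal pairs, is bounded.

For $\mathscr P^*$, Theorem 6.3 is only a lower bound, and we have not determined the exact complexity of the dimension. Nor do we know whether the upper limit in Theorem 6.4 is always a limit.

Finally, all our results concern normal distributions. For a chain graph, the dimension of the discrete Markov model is a polynomial in the numbers of levels. Is its asymptotic behavior computable for a reciprocal graph?
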